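# A Return-Time Law for the Bit Cost of High-Dimensional Non-Convex Federated Learning via Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning via random walk, a model travels among $n$ devices and is updated at each stop. The receiver holds only an old copy, so it is unclear how far the model can be quantized. We study this question for smooth non-convex objectives with at most one stochastic gradient per hop. Let $R$ be the return time of the walk. On every connected graph, stochastic gradient descent (SGD) can be run with an average of $\mathbb E\log_2R+6$ bits per coordinate per hop, plus a logarithmic header. On vertex-transitive graphs and expanders with IID data, we show that this is optimal, up to multiplicative and additive constants, among all protocols that keep the complexity of SGD. The lower bound assumes a high dimension, an SGD complexity of at least $n$, and a fixed noise ratio that permits noise as large as the gradient. The optimal number of bits per coordinate is then $O(1)$ on rings, $\Theta(\log\log n)$ on two-dimensional tori, and $\Theta(\log n)$ on higher-dimensional tori and expanders. In the same regime we determine the price of a fixed width. On the complete graph, with IID or Non-IID data, messages of $b$ bits per coordinate, $36\le b\le\frac12\log_2n$, multiply the optimal number of hops by $n\,2^{-\Theta(\sqrt{b\log n})}$.

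## I. Introduction

### A. Motivations

Wang *et al.* [1] replace the local epochs of decentralized federated averaging by steps of a random walk. The model then meets more diverse data, but every update requires a transmission. They therefore quantize model differences to $b$ bits per coordinate and ask when this saves communication.

Their analysis does not settle the question. The quantization term in their convex bound does not tend to zero. Their condition for a saving depends on a slowdown factor that is left undetermined. The non-convex case, in which their experiments take place, is listed as future work.

A constant number of bits per coordinate suffices for gradients [2]. A difference of models, however, is useful only to a device that holds the previous model. On a walk, the receiver has missed every update since its last visit. The mean time between visits is $n$ on every graph. We show that the cost is governed by the mean *logarithm* of this time, which depends strongly on the topology.

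### B. Our Contributions

Let $R$ be the return time and $\Lambda=\mathbb E\log R$. Let $\nu\ge1$ be the noise ratio and $T_0$ the order of the query complexity of SGD, both defined in (3).

- **Algorithmically**, we run SGD along the walk with $\Lambda+6$ bits per coordinate on average, plus a short header (Theorem 1). It takes $O(T_0)$ hops for IID data on any graph and for Non-IID data on the complete graph. Otherwise it loses at most a mixing-time factor.
- **For variable-length messages**, we prove a spectral lower bound for arbitrary randomized protocols (Theorem 2). It allows unlimited memory, parallel walks, and a server that sees all past gradients. On transitive graphs and expanders, it shows that order $\Lambda$ bits, less a constant, are necessary to finish in $O(T_0)$ hops (Corollary 1).
- **For fixed-width messages**, we determine the optimal slowdown on the complete graph to be $n\,2^{-\Theta(\sqrt{b\log n})}$ for $36\le b\le\frac12\log n$ (Theorem 3). On expanders, every constant width causes a slowdown polynomial in $n$ (Proposition 2).

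The matching statements assume a dimension $d\gtrsim T_0\log T_0$, a run length $T_0\gtrsim n$, and a fixed $\nu$ that permits noise as large as the gradient. On the complete graph, the $\Omega(\log n)$ bound also holds for exact gradients and for bounded variance, whenever $\nu\le n^{1-\Omega(1)}$ (Proposition 1). All results concern the worst case, and the constants are not optimized.

### C. Organizations

Section II reviews earlier work, and Section III defines the model. Section IV describes two algorithms. Section V states the bounds, and Section VI concludes. The main proofs are in the appendices.

### D. Notation

Logarithms have base 2. We write $\|\cdot\|$ for the Euclidean norm and $|\mu|$ for the length of a string. The map $Q:\mathbb R^d\to\mathbb Z^d$ rounds each coordinate up or down at random, without bias, so $\mathbb E\|Q(x)-x\|^2\le d/4$. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

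## II. Related Works

*Random walk learning.* Markov chain SGD is analyzed in [3], [4], [5] with messages of unlimited precision. Up to logarithms, our hop count for Non-IID data has the order obtained in [5]. We do not claim it as new.

*Quantization with side information.* The cost of resynchronizing an absent client was noted in [6] and motivates [7]. Coding by graph coloring goes back to Witsenhausen [8], and its lattice form was used for learning in [9], [10]. Lemma 1 is an instance of this idea. The closest upper bound is that of Zakerinia *et al.* [11], who use $O(d\log n+\log T)$ bits per message under uniform client sampling. Theorem 1 replaces $\log n$ by $\Lambda$ on a general graph.

*Lower bounds.* The bounds in [12] concern the quantization of gradients, and those in [13] concern the total cost of learning a minimizer. The closest results on sending models are [14] and [15]. They treat zero-respecting methods with random sparsifiers and give costs of order $d$ coordinates per step of progress. To our knowledge, no earlier bound for arbitrary protocols ties the precision needed at each hop to the recurrence of the walk.

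Our hard instance uses a randomly rotated chain [16] whose links are revealed with small probability [17]. Confining informative queries to a small set is an idea from [18] and [19]. The new elements are a smooth chain with narrow gates and no early stationary points, a resynchronization inequality for individual devices, and its combination with the recurrence of the walk at all scales.

## III. Problem Formulation

### A. Communication Graph

The walk $i_1,i_2,\dots$ on $n\ge2$ devices starts uniformly. Its transition matrix $P$ is symmetric and irreducible, as for the Metropolis–Hastings rule. Let $\lambda=\max\{|\lambda_2(P)|,|\lambda_n(P)|\}$, and let $R$ be the time of the first return to the starting device. Define

$$\Lambda=\mathbb E\log R,\qquad G(W)=\frac1n\sum_{0\le u<W}\operatorname{tr}P^u. \tag{1}$$

Kac's formula [21] gives $\mathbb ER=n$, so $\Lambda\le\log n$. Since $\operatorname{tr}P^u\ge1$ for even $u$, we have $G(W)\ge\max\{1,W/(2n)\}$ for $W>0$.

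We call $P$ *transitive* if $P^u(i,i)$ does not depend on $i$, as on any vertex-transitive graph. An *expander* has $\lambda$ bounded away from 1. The *complete graph* means $P(i,j)=1/n$, which is uniform client sampling.

### B. Learning Objective

The objective is $f=\frac1n\sum_if_i$ on $\mathbb R^d$, with each $f_i$ differentiable. The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. A protocol *succeeds* if its output $w$ satisfies $\|\nabla f(w)\|\le\epsilon$ with probability at least $2/3$.

### C. Heterogeneities

A query of device $i$ at $w$ returns a freshly drawn vector $g_i(w)$, where

$$\mathbb Eg_i(w)=\nabla f_i(w),\qquad \frac1n\sum_i\mathbb E\|g_i(w)\|^2\le\delta^2\|\nabla f(w)\|^2+\sigma^2. \tag{2}$$

Here $\delta\ge1$. For $\sigma=0$ this is the local dissimilarity condition of [1], applied to the sampled gradient. An instance is *IID* if all devices have the same objective and the same oracle distribution. Put

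$$\nu=\delta^2+\sigma^2/\epsilon^2,\qquad T_0=\nu L\Delta/\epsilon^2. \tag{3}$$

**Definition 1 (Balancing time).** Let $U(w)=\|\nabla f(w)\|^2+\epsilon^2$. A distribution $\pi$ on the devices is *balanced* if, for all $w$,

$$\Big\|\sum_j\pi_j\nabla f_j(w)-\nabla f(w)\Big\|^2\le\frac{U(w)}{100},\qquad \sum_j\pi_j\mathbb E\|g_j(w)\|^2\le2\nu U(w).$$

An integer $\tau\ge1$ is a *balancing time* if every row of $P^\tau$ is balanced.

By (2) and the Cauchy–Schwarz inequality, $\pi$ is balanced whenever

$$\max_j\pi_j\le\frac2n\quad\text{and}\quad n\sum_j\Big(\pi_j-\frac1n\Big)^2\le\frac1{100\nu}. \tag{4}$$

Thus $\tau=1$ works on the complete graph, and $\tau=O(\log(n\nu)/(1-\lambda))$ works whenever $\lambda<1$. For IID data, $\tau=1$ works on every graph.

### D. Communication Protocols

At step $t\le T$, device $i_t$ receives a string $\mu_t$ and makes at most one query. The schedule $(i_t)$ is independent of the instance and of all other randomness.

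**Definition 2 (Protocols).** In a *general protocol*, everyone knows the schedule and a shared random seed. The string $\mu_t$ and the final output may depend on all earlier queries and answers. The query at step $t$ may depend only on the schedule, the seed, and the strings and answers that device $i_t$ has received.

In a *walk protocol*, $\mu_t$ is computed by device $i_{t-1}$, and the output is a point held by some device.

General protocols cover any use of aggregation or of a server: take $\mu_t$ to be everything that $i_t$ has received since its previous step. Our lower bounds hold for general protocols. Our algorithms are walk protocols and do not need the schedule in advance.

The *rate* $\bar b$ is the supremum of $\mathbb E\sum_t|\mu_t|/(dT)$ over the instances considered. The *width* is at most $b$ if $|\mu_t|\le bd$ always. Algorithm 1 also uses a short report from the receiver, which we include in its rate.

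## IV. Proposed Algorithm and Its Fixed-Width Version

### A. Coding Against a Stale Copy

Both algorithms keep the model on a grid, $w=\gamma X$ with $X\in\mathbb Z^d$. They use

$$\eta=\frac1{500L\nu},\qquad\gamma=\eta\epsilon\sqrt{\nu/d},\qquad S=\lceil5\cdot10^4\,T_0\rceil.$$

They make $S$ updates and output the query point of a uniformly chosen update. We use the standard estimate

$$\#\{X\in\mathbb Z^d:\|X\|_1\le r\}\le2^d\binom{d+r}{d}\le\big(2e(1+r/d)\big)^d. \tag{5}$$

**Lemma 1 (Coloring code).** *For each integer $r\ge0$ there is a code $c_r$ of length at most $d\log(2e(1+2r/d))+1$ with the following property. Any $X\in\mathbb Z^d$ can be recovered from $c_r(X)$ and any $Y$ with $\|X-Y\|_1\le r$.*

*Proof.* Color $\mathbb Z^d$ greedily so that points within $\ell_1$ distance $2r$ get different colors. Estimate (5) bounds the number of colors. All points within distance $r$ of $Y$ have different colors. ∎

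We make no claim about the running time of this code. To choose $r$, the walk carries an *odometer* $\omega_t$, the total $\ell_1$ distance moved by the model.

**Algorithm 1 (Variable length).** Set $X_1=0$ and $\omega_1=0$. Each device stores a pair $(Y,\omega')$, initially $(0,0)$. For $t=1,\dots,\tau S$:

1. If $t>1$, device $i_t$ reports its $\omega'$. Device $i_{t-1}$ sends $\omega_t$ and $c_{\omega_t-\omega'}(X_t)$, and $i_t$ decodes $X_t$ using its $Y$.
2. If $\tau$ divides $t$, device $i_t$ queries $g$ at $\gamma X_t$ and sets $X_{t+1}=X_t+Q(-\eta g/\gamma)$. Otherwise $X_{t+1}=X_t$.
3. It sets $\omega_{t+1}=\omega_t+\|X_{t+1}-X_t\|_1$ and stores $(X_{t+1},\omega_{t+1})$.

By the triangle inequality, decoding is always exact.

### B. Fixed-Width Communication

A short message cannot bring a typical device up to date. A device that happens to be visited several times in quick succession, however, can collect different digits of the model on different visits. The next algorithm, for the complete graph, lets only such devices work.

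For an integer $36\le b\le\frac12\log n$, put

$$\beta=\lfloor b/4\rfloor,\quad B=2^\beta,\quad k=\Big\lfloor\sqrt{\tfrac{\log n}{2\beta}}\Big\rfloor-2,\quad m=B^{k+1},\quad H=\lceil n/m\rceil.$$

For $0\le j\le k$, the *digest* of level $j$ is $D_j(X)=c_{4dB}(\lfloor X/B^j\rfloor)$, with the floor taken coordinatewise.

**Algorithm 2 (Fixed width).** Time is divided into epochs. At the start of an epoch, all devices know the model. The epoch has slots $s=1,\dots,m$ of $2H$ hops each. Write $X_s$ for the model in slot $s$. Slot $s$ has *level* $j$ if $s\equiv2^{j-1}\pmod{2^j}$.

1. In slot $s$ the message carries $D_0(X_s)$. If the slot has level $j\le k$, it also carries $D_j(X_s)$. Visited devices store and forward it.
2. A device is *ready* in slot $s$ if, for every $j\ge1$ with $B^j<s$, it was visited in the first half of the latest slot $s_j\le s$ of level $j$.
3. The *worker* is the first ready device visited in the second half of the slot that has not yet worked in this epoch. If there is none, the remaining slots are idle.
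4. The worker decodes $X_s$. If no move is pending, it queries $g$ at $\gamma X_s$ and computes
$$\bar\zeta=-\eta g/\gamma,\qquad r=\max\{1,\lceil\|\bar\zeta\|_1/d\rceil\},\qquad u=Q(\bar\zeta/r).$$
It then schedules $r$ moves by $u$.
5. The worker performs one pending move, $X_{s+1}=X_s+u$, and forms the next message. The vector $u$ and the number of pending moves travel with the message.
6. After the slots, the final model is broadcast. For each $j=k,\dots,0$, the walk continues to the last worker, collects $D_j$ of the final model, and carries it until a counter shows that all devices have seen it.

## V. Convergence and Communication Analysis

### A. Assumptions

**Assumption 1.** The instances satisfy the conditions of Section III-B and (2), and $T_0\ge1$.

**Assumption 2 (High dimension).** For a sufficiently large absolute constant $C_0$, we have $L\Delta/\epsilon^2\ge C_0$ and $d\ge C_0(L\Delta/\epsilon^2)\log(T+T_0)$.

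Assumption 1 is in force throughout. Assumption 2 is needed for the lower bounds.

### B. Variable-Length Messages

**Theorem 1 (Upper bound).** *For every $P$ and every balancing time $\tau$, Algorithm 1 succeeds in $T=\tau S=O(\tau T_0)$ hops, with rate*

$$\bar b\le\Lambda+6+O\big(\log(dT)/d\big).$$

*Proof.* See Appendix A. ∎

For the converse we allow a *multi-walk schedule*. The steps are partitioned in advance into sets, and the devices along each set form an independent stationary walk. This covers parallel walks, uniform restarts, and walks of unequal prescribed lengths.

**Theorem 2 (Lower bound).** *Let $\delta^2\ge2$ and $T=\kappa T_0$ with $\kappa\ge1$, and let Assumption 2 hold. For every $P$ and every multi-walk schedule, a general protocol that succeeds on all IID instances has*

$$\bar b\ge\frac{c}{\kappa^2}\,\Gamma-C,\qquad\text{where}\quad\Gamma=\sum_{j:\ \nu\le2^j\le T_0}\frac1{G(2^j)}.$$

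*Proof.* See Appendix B. ∎

Fix $\kappa\ge10^5$. Let $b^*$ be the optimal rate for succeeding on all IID instances in $\lfloor\kappa T_0\rfloor$ hops of one walk.

**Corollary 1 (Return-time law).** *Let $\delta^2\ge2$ and $T_0\ge n$, and let Assumption 2 hold. Then $b^*\le\Lambda+C$. With $c$ depending on $\kappa$,*

$$b^*\ge c(\Lambda-\log\nu)-C\quad\text{for transitive }P,$$

$$b^*\ge c(1-\lambda)\log(n/\nu)-C\quad\text{for every }P.$$

*For fixed $\nu$ and $n\to\infty$, the optimal rates are as follows. Rings and tori carry the simple random walk, with any fixed holding probability less than one.*

| Graph | $b^*$ |
|---|---|
| Ring | $O(1)$ |
| Two-dimensional torus | $\Theta(\log\log n)$ |
| Torus of fixed dimension at least 3 | $\Theta(\log n)$ |
| Expander or complete graph | $\Theta(\log n)$ |

*Proof.* See Appendix B. ∎

The condition $\delta^2\ge2$ prevents a device from learning the current model from one very accurate gradient. On the complete graph it can be dropped.

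**Proposition 1 (Client sampling).** *On the complete graph, let $\delta\ge1$, $\sigma\ge0$, $T_0\ge n$ and $T=\kappa T_0$ with $\kappa\ge1$. Under Assumption 2, a general protocol that succeeds on all IID instances has*

$$\bar b\ge(c/\kappa)\log(n/\nu)-C.$$

*Proof.* See Appendix B. ∎

Since $\tau=1$ on this graph, the optimal rate at $\Theta(T_0)$ hops is $\Theta(\log n)$ for Non-IID data as well, provided $\nu\le n^{1-\Omega(1)}$. The same conclusion applies to the downlink of a server that samples clients uniformly.

### C. Fixed-Width Messages

In this subsection, assume

$$\delta^2\ge2,\qquad n\ge C,\qquad T_0\ge Cn,\qquad d\ge CT_0\log T_0. \tag{6}$$

Here and in Appendix C, the constants $c,C$ may depend on $\nu$.

**Theorem 3 (Price of a fixed width).** *On the complete graph, let $T^*(b)$ be the least number of hops in which a walk protocol of width $b$ succeeds on all instances, IID or not. Under (6), for integers $36\le b\le\frac12\log n$,*

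$$n\,2^{-C\sqrt{b\log n}}\le\frac{T^*(b)}{T_0}\le n\,2^{-c\sqrt{b\log n}}.$$

*The lower bound also holds for general protocols that are only required to succeed on IID instances.*

**Proposition 2 (Expanders).** *Fix $\lambda_0<1$. Let $\lambda\le\lambda_0$, let (6) hold, and let $n$ be large in terms of $\lambda_0$. A general protocol of integer width $b\ge1$ that succeeds on all IID instances along one walk needs*

$$T\ge cT_0\,n^{c(1-\lambda_0)/b}.$$

*Proof.* Both results are proved in Appendix C. ∎

Thus, on the complete graph, any width $b=o(\log n)$ costs a factor $n^{1-o(1)}$ in hops. On expanders, even a polylogarithmic slowdown requires $b=\Omega(\log n/\log\log n)$. In the non-convex worst case, the slowdown factor left open in [1] therefore depends on the size of the network.

## VI. Conclusion

For high-dimensional non-convex problems with a fixed noise ratio, we have identified the bit cost of a walking model with the expected logarithm of its return time. The characterization covers IID data on transitive graphs and expanders, and Non-IID data on the complete graph.

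Three cases are not settled here. 1) For Non-IID data on slowly mixing graphs, the natural number of hops exceeds $T_0$, and Theorem 2 becomes weak. 2) Our lower bounds give nothing once $\nu\ge n$, which occurs when $\sigma>0$ is fixed and $\epsilon\to0$. 3) The hard instance is non-convex, and we claim no lower bound for convex objectives.

## Appendix A. Proof of Theorem 1

### A. Key Lemma

**Lemma 2 (Descent on the grid).** *Consider $S$ updates $X\leftarrow X+\zeta$ from $X=0$. Suppose that, given the past, the querying device has a balanced distribution. Suppose that, given also its answer $g$,*

$$\mathbb E\zeta=\bar\zeta:=-\eta g/\gamma,\qquad\mathbb E\|\zeta-\bar\zeta\|^2\le\|\bar\zeta\|^2+d.$$

*Then the query points $w_l$ and the steps $\zeta_l$ satisfy*

$$\frac1S\sum_{l=1}^S\mathbb E\|\nabla f(w_l)\|^2\le\frac{\epsilon^2}{20},\qquad\sum_{l=1}^S\mathbb E\|\zeta_l\|^2\le6dS.$$

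*Proof.* Condition on the past, and write $U=U(w_l)$. Balance gives $\langle\nabla f,\mathbb Eg\rangle\ge\frac12\|\nabla f\|^2-U/200$. Since $\gamma^2d=\eta^2\nu\epsilon^2$, it also gives

$$\mathbb E\|\gamma\zeta\|^2\le2\eta^2\mathbb E\|g\|^2+\eta^2\nu\epsilon^2\le5\eta^2\nu U. \tag{7}$$

By smoothness and the choice of $\eta$,

$$\mathbb Ef(w_{l+1})\le f(w_l)-\eta\big(0.49\|\nabla f(w_l)\|^2-0.01\epsilon^2\big).$$

Summing and using $\Delta/(\eta S)\le\epsilon^2/100$ proves the first claim. Substituting it into (7) proves the second. ∎

### B. Completing the Proof of Theorem 1

The first update is made by a uniform device. Given the history up to an update, the device making the next one is distributed as a row of $P^\tau$. Lemma 2 and Markov's inequality give success with probability at least $0.95$.

Let $r_t=\|X_{t+1}-X_t\|_1/d$. Lemma 2 gives $\mathbb E\sum_tr_t^2\le6T$. Define

$$r_t^*=\max_{1\le a\le t}\frac1a\sum_{u=t-a+1}^tr_u.$$

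The one-sided Hardy–Littlewood inequality [20] states that $\sum_t(r_t^*)^2\le4\sum_tr_t^2$. Hence $\frac1T\sum_t\mathbb Er_t^*\le\sqrt{24}$.

Let $a_t$ be the time since the previous visit to $i_t$, with $a_t=t$ if there was none. The radius used at step $t$ is at most $da_tr_t^*$. By Lemma 1, the codeword has length at most

$$d\big(\log a_t+\log(1+2r_t^*)+\log(2e)\big)+1.$$

By reversibility, $a_t$ is distributed as $\min\{t,R\}$, so $\mathbb E\log a_t\le\Lambda$. By Jensen's inequality, the other two logarithms average to at most $\log(1+2\sqrt{24})+\log(2e)<6$.

Finally, $\mathbb E\omega_T\le3dT$. The two odometer readings therefore cost $O(\log(dT))$ bits per hop in expectation. ∎

## Appendix B. Proof of Theorem 2 and Its Consequences

### A. Key Lemmas

*The function.* Fix a small constant $\alpha\in(0,1/10)$ and the following $C^\infty$ functions.

- $\chi$ is nonincreasing, equals 1 on $(-\infty,1]$, and equals 0 on $[2,\infty)$.
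- $\vartheta$ is supported in $[-2,4]$, with $\vartheta'\ge0$ on $(-\infty,2]$ and $\vartheta'=3$ on $[-1,2]$.
- $\varphi$ takes values in $[0,1]$, vanishes outside $(\alpha,3)$, equals 1 on $[2\alpha,2]$, and has $|\varphi'|\le2/\alpha$.

The functions $\chi$ and $\vartheta$ do not depend on $\alpha$. Put

$$\Theta(y)=\alpha^2\vartheta(y/\alpha),\qquad\Phi(y)=\int_{-\infty}^y\varphi,\qquad\psi(y)=y-\varphi(y).$$

For orthonormal $v_1,\dots,v_N$, write $y_j=\langle v_j,x\rangle$, $x_\perp=x-\sum_jy_jv_j$ and $z_s=v_1+\dots+v_s$. Let $\rho=2\sqrt N$ and

$$E_j(x)=\sum_{i<j}(y_i-1)^2+\sum_{i>j}\psi(y_i)^2+\|x_\perp\|^2.$$

The hard function is $F=F_0+F_1$, where

$$F_0(x)=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|}\rho\Big)\sum_{j=1}^N\Phi(y_j),\qquad F_1(x)=-\sum_{j=1}^N\Theta(y_j)\,\chi(8E_j(x)).$$

Along each $v_j$, the function $F_0$ has two wells separated by a low barrier. The $j$-th term of $F_1$, called *gate* $j$, removes that barrier where $E_j$ is small. A superscript $(s)$ denotes the same construction using only $v_1,\dots,v_s$, with the same $\rho$.

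**Lemma 3 (Gated chain).** *There are absolute constants $\alpha$ and $L_0$ for which the following hold.*

1. *$F$ is $L_0$-smooth and $F(0)-\inf F\le4N$. Also $\|\nabla F_1\|\le1$. We have $\|\nabla F_0\|\le C\sqrt N$ for $\|x\|<2\rho$, and $\nabla F(x)=x$ otherwise.*
2. *If $\|x\|\ge\rho$ or $\min_jy_j\le1/2$, then $\|\nabla F(x)\|\ge\alpha$.*
3. *Let $s<N$ and $|y_j|<\alpha$ for all $j>s$. Near $x$ we have $F_0=F_0^{(s)}$ and $F_1=F_1^{(s+1)}$. If also $\|x-z_s\|^2>1/2$, then $F_1=F_1^{(s)}$ near $x$.*

*Scaling.* Let $\epsilon_0=\alpha/2$ and $N=\lfloor\epsilon_0^2L\Delta/(4L_0\epsilon^2)\rfloor$. With $r_0=L_0\epsilon/(L\epsilon_0)$, the function $(Lr_0^2/L_0)F(w/r_0)$ is $L$-smooth and has initial gap at most $\Delta$. Accuracy $\epsilon$ for it corresponds to accuracy $\epsilon_0$ for $F$. We give this function to every device and work in the units of $F$, so that $\nu=\delta^2+\sigma^2/\epsilon_0^2$.

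*The oracles.* Define $p$ by $1/p=1+(\nu-1)\epsilon_0^2/5$. Then

$$N/p\ge cT_0. \tag{8}$$

If $\|x\|\ge2\rho$ or $\min_jy_j>1/2$, the oracle returns $\nabla F(x)$. Otherwise it draws a coin $\xi\sim\mathrm{Bernoulli}(p)$ and forms

$$h=\nabla F_0(x)+(\xi/p)\nabla F_1(x).$$

The *plain* oracle returns $h$. The *rounded* oracle returns $g=(q/\sqrt d)\,Q(\sqrt d\,h/q)$, where $q$ is the largest integer power of two not exceeding $\max\{\|h\|,\epsilon_0\}$.

Both oracles are unbiased. Wherever they are random, Lemma 3 gives $\|\nabla F\|\ge\epsilon_0$. Hence

$$\mathbb E\|h\|^2\le\|\nabla F\|^2+(\nu-1)\epsilon_0^2/5\le\delta^2\|\nabla F\|^2+\sigma^2,$$

$$\mathbb E\|g\|^2\le\tfrac54\mathbb E\|h\|^2+\tfrac14\epsilon_0^2\le\big(\tfrac32+\tfrac14\delta^2\big)\|\nabla F\|^2+\tfrac14\sigma^2.$$

So the plain oracle always satisfies (2), and the rounded oracle does when $\delta^2\ge2$.

*The ideal run.* Draw $v_1,\dots,v_N$ as a uniformly random orthonormal frame. By adding dummy queries, assume that every step has a query $x_t$. We compare the real run with an *ideal run* that uses the same randomness and keeps a *stage* $s_t$, starting from $s_0=0$.

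Step $t$ belongs to stage $s=s_{t-1}$. It is a *hit* if $\|x_t-z_s\|^2\le1/2$. A hit with $\xi=1$ sets $s_t=s+1$, and otherwise $s_t=s$. If $\|x_t\|\ge2\rho$, the answer is $x_t$. Otherwise the answer is $h$ or $g$, computed from $F^{(s_t)}$.

Let $\theta_s$ be the step at which stage $s$ is reached, with $\theta_0=0$. The ideal run stops at step $\min\{\theta_N,T\}$.

**Lemma 4 (Resynchronization).** *Let Assumption 2 hold, and let a general protocol succeed on all these instances. There is an event $\mathcal E$ of probability at least $1/2$ on which the following hold.*

1. *$\theta_N\le T$, and the two runs agree through step $\theta_N$.*
2. *At least $N/3$ stages contain at least $1/(2p)$ hits each.*
3. *Let $t$ be a hit, let $0\le t'<t$ satisfy $s_{t'}<s_{t-1}$, and put $J=\{u\in(t',t]:i_u=i_t\}$. Then*

$$\log(s_{t-1}-s_{t'})\le\sum_{u\in J}\Big(\frac{8|\mu_u|}d+20\Big). \tag{9}$$

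*For the plain oracle, (9) is asserted only when $J=\{t\}$.*

### B. Completing the Proof of Theorem 2

Use the rounded oracle and work on $\mathcal E$.

*Step 1: bits pay for gaps.* For a hit $t$, let $\operatorname{gap}(t)$ be its stage minus the stage of the previous hit by the same device. If there is no previous hit, subtract zero.

Apply (9) with $t'$ equal to that previous hit, or to 0. Then $s_{t-1}-s_{t'}\ge\operatorname{gap}(t)-1$. The sets $J$ for different hits are disjoint. For $a\ge1$ we have $\sum_{j\ge0}\min\{1,a/2^j\}\le\log a+3$. Therefore

$$\sum_{j\ge0}\ \sum_{\text{hits }t}\min\Big\{1,\frac{\operatorname{gap}(t)}{2^j}\Big\}\le\frac8d\sum_{t\le T}|\mu_t|+24T. \tag{10}$$

*Step 2: many hits occur during fast progress.* Fix $\ell=2^j\le N/24$, and put $W=W_j=24\ell T/N$. Call a stage $s$ *good* if it has at least $1/(2p)$ hits and

$$\ell\le s\le N-\ell,\qquad\theta_{s+\ell}-\theta_{s-\ell}\le W.$$

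The first condition excludes at most $N/12$ stages. The differences $\theta_{s+\ell}-\theta_{s-\ell}$ sum to at most $2\ell T$, so the second excludes at most $N/12$ more. At least $N/6$ stages are therefore good. By (8), the set $\mathcal H_\ell$ of hits in good stages satisfies

$$|\mathcal H_\ell|\ge\frac N{12p}\ge\frac{c_1T}\kappa \tag{11}$$

for an absolute constant $c_1\in(0,1]$.

*Step 3: these hits involve many devices.* Let $V(t)$ count the steps $u\le T$ with $|u-t|<W$ and $i_u=i_t$. Two steps of one walk at lag $a$ coincide with probability $\operatorname{tr}(P^a)/n$. Steps of different walks coincide with probability $1/n$. Thus

$$\mathbb EV(t)\le2G(W)+2W/n\le6G(W). \tag{12}$$

Partition the integers into blocks of length $\ell$, with a uniformly random offset. Group the hits by device and by the block containing their stage.

If a group contains some $t\in\mathcal H_\ell$, all its hits are less than $W$ steps from $t$. It therefore has at most $V(t)$ members. So at least $\sum_{t\in\mathcal H_\ell}1/V(t)$ groups meet $\mathcal H_\ell$.

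The block of such a group does not contain 0. Hence the gap of its first hit crosses a block boundary. The gap of any given hit $t$ crosses a boundary with probability $\min\{1,\operatorname{gap}(t)/\ell\}$. Averaging over the offset and applying Cauchy–Schwarz gives

$$\sum_{\text{hits }t}\min\Big\{1,\frac{\operatorname{gap}(t)}\ell\Big\}\ge\sum_{t\in\mathcal H_\ell}\frac1{V(t)}\ge\frac{(c_1T/\kappa)^2}{\sum_{t\le T}V(t)}. \tag{13}$$

*Step 4: summing over scales.* For a positive random variable $Z$, Cauchy–Schwarz gives $\mathbb E[1_{\mathcal E}/Z]\ge\mathbb P(\mathcal E)^2/\mathbb EZ$. Combining (10), (12) and (13), we obtain

$$8\bar b+24\ge\frac{c_1^2}{24\kappa^2}\sum_{j\ge0:\ 2^j\le N/24}\frac1{G(W_j)}.$$

The numbers $W_j$ double from $W_0\le C\kappa\nu$ to a value above $T_0/2$. Each power of two in $[W_0,T_0]$ lies in its own interval $[W_j,2W_j)$, and $G$ is nondecreasing. The remaining terms of $\Gamma$ number $O(1+\log\kappa)$, and each is at most 1. The sum is therefore at least $\Gamma-O(1+\log\kappa)$, which proves the theorem. ∎

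### C. Deferred Proofs of Key Lemmas

*Proof of Lemma 3.* On the support of gate $j$ we have $|y_j|\le4\alpha$ and $E_j\le1/4$. In particular $y_i\ge1/2$ for $i<j$, so the supports of the gates are disjoint.

Since $y_i=\varphi(y_i)+\psi(y_i)$, a point in such a support is within $1/2$ of a combination of the $v_i$ with coefficients in $[-1,1]$. Its norm is thus at most $\sqrt N+1/2<\rho$.

The vector $\nabla E_j$ is orthogonal to $v_j$, and $\|\nabla E_j\|\le(6/\alpha)\sqrt{E_j}$. Also $|\Theta|\le C\alpha^2$ and $|\Theta'|\le C\alpha$, with $C$ independent of $\alpha$. We fix $\alpha$ so small that

$$|\Theta|\le\tfrac14,\qquad|\Theta'|\le\tfrac14,\qquad\big\|\Theta(y_j)\nabla[\chi(8E_j)]\big\|\le\tfrac12\sqrt{E_j}. \tag{14}$$

*Part 1.* In an orthonormal basis extending the $v_j$, the Hessians of $E_j$ and of $\sum_j\Phi(y_j)$ are diagonal with bounded entries. The gates have disjoint supports, on which $\nabla E_j$ is bounded. So $F_1$ has a bounded Hessian, and (14) gives $\|\nabla F_1\|\le1$.

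The sum $\sum_j\Phi(y_j)$ lies in $[0,3N]$ and has gradient norm at most $\sqrt N$. The radial cutoff has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. The product rule gives the smoothness and gradient claims for $F_0$. Finally, $F(0)\le1/4$ and $F\ge-3N-1/4$.

*Part 2.* If $\|x\|\ge\rho$, the gates vanish. Since $\chi'\le0$ and $\Phi\ge0$, the radial derivative of $F$ is at least $\rho-\sqrt N\ge1$.

Otherwise $\nabla F_0=x_\perp+\sum_i\psi(y_i)v_i$. Let $j$ be the first index with $y_j\le1/2$. For $i<j$ we have $y_i>1/2$, and for $i>j$ we have $E_i\ge1/4$. Hence only gate $j$ can contribute to the gradient.

For $y>1/2$ we have $|\psi(y)|\ge|y-1|$. So the component of $\nabla F_0$ orthogonal to $v_j$ has norm at least $\sqrt{E_j}$. By (14), $\|\nabla F\|\ge\frac12\sqrt{E_j}$, which suffices if $E_j\ge1/8$.

If $E_j<1/8$, then $\langle\nabla F,v_j\rangle=\psi(y_j)-\Theta'(y_j)$. This is at most $-\alpha$ in each of three cases:

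- For $y_j\le-\alpha$, we have $\psi\le-\alpha$ and $\Theta'\ge0$.
- For $-\alpha\le y_j\le2\alpha$, we have $\psi\le2\alpha$ and $\Theta'=3\alpha$.
- For $2\alpha\le y_j\le1/2$, we have $\psi\le-1/2$ and $\Theta'\ge-1/4$.

*Part 3.* Near $x$, we have $\Phi(y_i)=0$ and $\psi(y_i)=y_i$ for all $i>s$. Thus $F_0=F_0^{(s)}$. Likewise $E_j=E_j^{(s)}$ for $j\le s$, and $E_j=E_j^{(s+1)}$ for $j\le s+1$.

The gates $j\ge s+2$ vanish, because $E_j\ge(1-\alpha)^2>1/4$. If $\|x-z_s\|^2>1/2$, then $E_{s+1}=\|x-z_s\|^2-y_{s+1}^2>1/4$, so gate $s+1$ vanishes too. ∎

*Proof of Lemma 4.* Condition on the schedule and the seed. The ideal run uses $v_{s+1}$ only after deciding to enter stage $s+1$. Its history through step $t$ includes $v_1,\dots,v_{s_t}$. Given this history, the remaining vectors form a uniform frame in the orthogonal complement. By Assumption 2, that complement has dimension $D\ge d/2+1$.

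*Part 1.* For a uniform unit vector $v$ in dimension $D$,

$$\mathbb P(|\langle v,x\rangle|\ge\alpha)\le2\exp\big(-D\alpha^2/(2\|x\|^2)\big).$$

Treat the output as one more query. Except with probability $2(T+1)N e^{-\alpha^2d/(64N)}\le0.01$, every ideal query of norm below $2\rho$ has $|y_j|<\alpha$ for all $j$ beyond the current stage.

On this event, Lemma 3(3) and induction show that the two runs agree until the ideal run stops. If stage $N$ is not reached, the output has norm at least $2\rho$ or has $y_N<\alpha$. It then fails by Lemma 3(2). So Part 1 holds with probability at least $2/3-0.01$.

*Part 2.* Whether a step is a hit is decided before its coin is tossed. We may therefore draw the coins of the hits from a separate IID sequence. The numbers of hits needed in the $N$ stages are then independent geometric variables with parameter $p$. Each is at least $1/(2p)$ with probability at least $1/2$. By Chebyshev's inequality, fewer than $N/3$ of them are this large with probability at most $9/N\le0.1$.

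*Part 3.* We first count the possible rounded answers in the ideal run. The integer vector $Q(\sqrt d\,h/q)$ has $\ell_1$ norm at most $3d$, so by (5) it takes at most $(8e)^d$ values. The scale $q$ takes $O(\log T_0)$ values. One further symbol describes the answer $x_t$. Hence each answer is specified by one of at most $2^{5d-1}$ symbols.

Fix $t'<t$ and $a\ge1$, and condition on the history through step $t'$. Write $s=s_{t'}$, and assume $s+a\le N$. The query $x_t$ is now determined by the strings $\mu_u$ for $u\in J$ and the answers at the steps in $J\setminus\{t\}$.

There are at most $2^l\binom{l+|J|}{|J|}\le2^{2l+|J|}$ tuples of $|J|$ strings with total length at most $l$. If (9) fails with $s_{t-1}-s_{t'}=a$, then

$$2\sum_{u\in J}|\mu_u|+5d|J|<\frac d4\log a.$$

In that case $x_t$ lies in a set of at most $a^{d/4}$ points, and this set is fixed by the conditioning. When $J=\{t\}$ no answers enter the count, so it is also valid for the plain oracle.

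The vector $z_{s+a}-z_s$ is uniform on a sphere of radius $\sqrt a$ in dimension $D$. A ball of radius $1/\sqrt2$ contains at most a fraction $(2a)^{-(D-1)/2}\le(2a)^{-d/4}$ of this sphere. Indeed, the part it contains lies on the boundary of a convex subset of that ball, and surface area is monotone on convex sets.

A hit requires $\|x_t-z_{s+a}\|\le1/\sqrt2$. The probability of a hit violating (9) is therefore at most $a^{d/4}(2a)^{-d/4}=2^{-d/4}$. A union bound over $t'$, $t$ and $a$ gives $T^2N2^{-d/4}\le0.01$.

The three parts hold together with probability at least $2/3-0.12>1/2$. ∎

### D. Proofs of the Consequences

*Proof of Corollary 1.* The upper bound is Theorem 1 with $\tau=1$. For the lower bounds, decomposing according to the last visit to $i$ gives

$$1=\sum_{u=0}^MP^u(i,i)\,\mathbb P_i(R>M-u)\qquad(M\ge0). \tag{15}$$

For transitive $P$, taking $M=2^j-1$ shows that $\mathbb P(R\ge2^j)\le1/G(2^j)$. We also have $\Lambda\le\sum_{j\ge0}\mathbb P(R\ge2^j)$ and $\mathbb P(R\ge2^j)\le n/2^j$. Since $T_0\ge n$, it follows that $\Gamma\ge\Lambda-\log\nu-3$.

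For every $P$, we have $P^u(i,i)\le1/n+\lambda^u$. Thus $G(2^j)\le2/(1-\lambda)$ for $2^j\le n$, and $\Gamma\ge\frac12(1-\lambda)(\log(n/\nu)-1)$. Theorem 2 now gives both lower bounds.

On a torus of fixed dimension $D$, the standard return-probability estimates [21], [22] give

$$G(W)\asymp\sum_{u=1}^Wu^{-D/2}+W/n.$$

Hence $\sum_{j\ge0}1/G(2^j)$ has order $1$, $\log\log n$ and $\log n$ for $D=1$, $D=2$ and $D\ge3$, respectively. This sum is at least $\Lambda$, and it exceeds $\Gamma$ by at most $\log\nu+5$. The table follows. ∎

*Proof of Proposition 1.* Use the plain oracle. Step 2 above remains valid. Let $\ell\ge1$ be the largest power of two with $W=24\ell T/N\le c_1n/(4\kappa)$. If there is none, then $n/\nu\le C\kappa^2$ and the claim is trivial. Otherwise $cn/(\kappa^2\nu)\le\ell\le N/24$.

Call a step *recent* if its device was also active less than $W$ steps earlier. The expected number of recent steps is at most $TW/n\le c_1T/(4\kappa)$. By (11), the expected number of non-recent hits in $\mathcal H_\ell$, counted on $\mathcal E$, is at least $c_1T/(4\kappa)$.

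Let $t$ be such a hit, in stage $s$. Let $t'$ be the previous step of its device, or 0 if there is none. Then $t'\le\theta_{s-\ell}$, so $s_{t'}\le s-\ell$. Applying (9) with $J=\{t\}$ gives $|\mu_t|\ge d(\log\ell-20)/8$. Therefore $\bar b\ge(c/\kappa)(\log\ell-20)$, and the claim follows. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 2

### A. Key Lemma

We may assume $T\le nT_0$, since otherwise both lower bounds hold. Then (6) implies Assumption 2 and $N\ge4n$. Put $\varrho=T/N$ and $A=2^{8b+21}$. Note that $N\asymp T_0$, and that $\varrho\ge1$ by Lemma 4.

**Lemma 5 (Progress needs repeated visits).** *Suppose that a general protocol of width $b$ succeeds on all IID instances, and let $K\ge1$ satisfy $A^K\le n$. Let $\mathcal F_t$ be the event that, for every $1\le j\le K$, device $i_t$ has a $j$-th previous visit at most $4KA^j\varrho$ steps before $t$. Then*

$$\max_t\mathbb P(\mathcal F_t)\ge\frac1{4\varrho}.$$

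*Proof.* Use the rounded oracle and work on $\mathcal E$. Let $A^K\le s<N$ and $t=\theta_{s+1}$. Let $t_j$ be the $j$-th previous visit to $i_t$, or 0 if there is none.

Inequality (9) gives $s-s_{t_j}<A^j$. Hence $t_j\ge\theta_{s+1-A^j}\ge1$, and

$$t-t_j\le\theta_{s+1}-\theta_{s+1-A^j}.$$

The right side sums over $s$ to at most $A^jT$. For each $j$, it therefore exceeds $4KA^j\varrho$ for at most $N/(4K)$ values of $s$. Since $A^K\le N/4$, at least $N/2$ steps satisfy $\mathcal F_t$ on $\mathcal E$. Thus $\sum_t\mathbb P(\mathcal F_t)\ge N/4$. ∎

### B. Completing the Lower Bounds

*Complete graph.* A union bound over the positions of the previous visits gives

$$\mathbb P(\mathcal F_t)\le\prod_{j=1}^K\frac{4KA^j\varrho}n.$$

With Lemma 5, this yields

$$\varrho\ge\frac{n}{4K\,(4n)^{1/(K+1)}A^{K/2}}.$$

Take $K=\lceil\sqrt{(\log n)/b}\rceil$, so that $A^K\le2^{58\sqrt{b\log n}}$. If $A^K\le n$, the last display gives $\varrho\ge n2^{-C\sqrt{b\log n}}$. If $A^K>n$, the same bound follows from $\varrho\ge1$. This proves the lower bound of Theorem 3.

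*Expanders.* Let $M_0=\lfloor n/4\rfloor$, and apply (15) with $M=2M_0$. For large $n$, the terms with $u>M_0$ sum to at most $1/4+\lambda_0^{M_0}/(1-\lambda_0)\le1/2$. The other terms sum to at most $2\,\mathbb P_i(R>M_0)/(1-\lambda_0)$. Hence $\mathbb P_i(R>M_0)\ge(1-\lambda_0)/4$ for every $i$.

Take $K=\lfloor\log n/(4\log A)\rfloor$. If $K=0$ or $\varrho>\sqrt n$, the claim is immediate. Otherwise $4KA^K\varrho\le M_0$ for large $n$. The event $\mathcal F_t$ then requires $K$ successive returns of the reversed walk, each within $M_0$ steps. By reversibility and the strong Markov property,

$$\mathbb P(\mathcal F_t)\le e^{-(1-\lambda_0)K/4}.$$

Lemma 5 gives $\varrho\ge\frac14e^{(1-\lambda_0)K/4}$, which proves Proposition 2. ∎

### C. Completing the Upper Bound of Theorem 3

We analyze Algorithm 2. Its parameters satisfy $k\ge0$ and $(k+2)^2\beta\le\frac12\log n$. It follows from their definitions that

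$$(2m)^{k+2}\le\sqrt n,\qquad\log m=(k+1)\beta\ge c\sqrt{b\log n}. \tag{16}$$

*Decoding.* Every move has $\|u\|_1\le2d$. Suppose that a device knows $D_j(X_s)$ and a point $Y$ with $\|Y-X_s\|_1\le3dB^{j+1}$. Then

$$\big\|\lfloor Y/B^j\rfloor-\lfloor X_s/B^j\rfloor\big\|_1\le3dB+d\le4dB.$$

By Lemma 1, the device obtains $Y'=B^j\lfloor X_s/B^j\rfloor$. For $j=0$ this equals $X_s$. In general, $\|Y'-X_{s'}\|_1\le3dB^j$ whenever $|s'-s|\le B^j$.

Consider a ready device in slot $s\ge2$, and let $j^*\ge0$ be maximal with $B^{j^*}<s$. The initial model of the epoch is a valid $Y$ at level $j^*$. With $s_0=s$, we have $|s_j-s_{j-1}|<2^j\le B^j$. The device can therefore decode the levels $j^*,\dots,0$ in turn and recover $X_s$. The same argument shows that the broadcast gives every device the final model.

*Length of an epoch.* A given device is visited in a given half-slot with probability at least $1-e^{-1/m}\ge1/(2m)$. By (16), the number $Z$ of ready devices in a slot satisfies

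$$\mathbb EZ\ge n(2m)^{-k}\ge4m^2\sqrt n.$$

Within a half-slot, the events that two distinct devices are visited are negatively correlated. Different half-slots are independent. Hence $\operatorname{Var}Z\le\mathbb EZ$, and $\mathbb P(Z<\mathbb EZ/2)\le1/(m^2\sqrt n)$.

If $Z\ge\mathbb EZ/2$, at least $m^2\sqrt n$ ready devices have not yet worked. The second half of the slot misses all of them with probability at most $e^{-m\sqrt n}$. A union bound shows that all $m$ slots have a worker with probability at least $1/2$.

The slots take at most $4n$ hops. By the coupon collector bound, the broadcast takes $O((k+1)n\log n)$ hops in expectation. An epoch thus has expected length $O(n\log^2n)$.

*Convergence.* The choice of workers ignores the data and is invariant under relabeling the devices. Different epochs use independent hops. Condition on the number of workers in every epoch. The workers of each epoch then form a uniform sample without replacement, independent of the other epochs and of the oracle's randomness.

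The iterates depend on the walk only through these workers. So, given the past, each querying device is uniform on a set that omits fewer than $m$ devices. By (16), this distribution satisfies (4) for large $n$.

An update adds $\zeta=ru$ in total. It is unbiased for $\bar\zeta$. Since $r\le1+\|\bar\zeta\|/\sqrt d$,

$$\mathbb E\|\zeta-\bar\zeta\|^2\le r^2d/4\le\|\bar\zeta\|^2+d.$$

Lemma 2 applies, so the output fails with probability at most $0.05$. The lemma also bounds the expected total number of moves by $S+\sqrt6\,S\le4S$. We abort if more than $80S$ moves are scheduled, which has probability at most $0.05$.

At most $2\lceil80S/m\rceil$ epochs are needed in expectation. By Wald's identity and $S\ge m$, the expected number of hops is $O(T_0n\log^2n/m)$. We stop at twenty times this bound, which adds at most $0.05$ to the failure probability. The protocol thus succeeds with probability at least $0.85$. By (16), it uses at most $T_0n2^{-c\sqrt{b\log n}}$ hops for large $n$.

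*Width.* Each digest takes at most $(\beta+6)d$ bits. By (5), the pending vector $u$ takes at most $5d$ bits. The counters take $O(\log(nT_0))\le d$ bits. The total is at most $(2\beta+18)d\le bd$, because $b\ge36$. ∎
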